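# Recursive Testing-Based Selection: Root-$n$ Inference from One Sparse Projection without a Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on the coefficient of a treatment in the linear projection of an outcome on the treatment and $p$ controls, where $p$ may far exceed the sample size $n$. One estimator is shown to be root-$n$ consistent, with a valid heteroskedasticity-robust confidence interval, whenever either the outcome projection or the treatment projection has $o(\sqrt n/\log(np))$ non-zero coefficients. The other projection may be dense, the researcher need not know which is sparse, and no conditional mean needs to be linear. The assumptions are i.i.d. sampling, sub-Gaussian variables, an eighth-moment bound for linear combinations, and lower bounds on the population eigenvalues and the conditional variance of the outcome. The method continues forward selection with tests built from recursive residuals. With no sparsity, this gives a linear fit whose residual has population covariance of order $\sqrt{\log(np)/n}$ with every covariate. In an example satisfying the assumptions, post-double selection, double Lasso and their split-sample versions are not root-$n$ consistent at the usual tuning levels. Under further conditions, the method also removes sparsity of the inverse Hessian in smooth M-estimation and in mixing time series regressions.

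**Keywords:** forward regression, post-selection inference, misspecification, sparsity, sequential testing.

## 1. Introduction

This paper develops a procedure called *Recursive Testing-Based Selection* (RTBS) for inference in regressions with many controls. Economists usually select controls in order to learn the coefficient on one variable of interest. Two regressions then matter: the outcome on the treatment and controls, and the treatment on the controls. The question considered here is how much must be assumed about them.

The standard answer is that both must be sparse. Post-double selection (Belloni, Chernozhukov and Hansen, 2014) asks that each be well approximated with $o(\sqrt n/\log p)$ controls. Kozbur (2020) proves the fit and model size bounds that allow Testing-Based Forward Model Selection to be used for this purpose. Cross-fitting weakens the requirement to a bound on the product of the two sparsity levels (Chernozhukov et al., 2018). Bühlmann and van de Geer (2015) allow the linear models to be misspecified, again with sparsity conditions on both. The second-order correction of Chetverikov, Sørensen and Tsyvinski (2026) reduces the remainder, and also restricts both.

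Several papers relax sparsity in one regression. Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018) need only a sparse outcome model. Zhu and Bradic (2018) and Bradic, Fan and Zhu (2022) allow a dense outcome model. Results in which either regression may be the sparser one include Javanmard and Montanari (2018), Bradic, Wager and Zhu (2019), Bradic, Chernozhukov, Newey and Zhu (2019), Liu, Wang and Wang (2023) and Shah and Bühlmann (2023). These are the closest earlier works.

The results that leave one regression unrestricted all appear to need a correctly specified conditional mean in the other. The usual argument fits the dense regression in sample and then treats the fitted values as constants by conditioning. This is unavailable when the regressions are only linear projections, as generally happens with heterogeneous treatment effects. It is also unavailable when lagged outcomes are among the regressors.

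The main result of this paper is that correct specification is unnecessary. Under tail, moment and non-degeneracy conditions, sparsity of order $o(\sqrt n/\log(np))$ in either projection suffices for root-$n$ inference. When $p\ge n^{1+c}$ for some $c>0$, this order cannot be increased even in Gaussian linear models with both regressions sparse.

The argument starts from the stopping rule of forward selection, which ends when no covariate is significant *in the sample*. Inference needs the corresponding statement *in the population*. Kozbur (2020) links the two through tests that are accurate on all models up to a size $K_n$, and verifies this accuracy when $K_n^4\log^3p=o(n)$. A dense regression can call for far larger models. RTBS instead evaluates each observation before that observation has influenced the fit, so the test statistics remain accurate however many covariates enter. Section 2 proves this preliminary result, and Section 3 gives the inference theorems. Section 4 shows that standard procedures fail under the same conditions and gives two extensions.

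The ingredients of RTBS have precedents. With a zero threshold, its update is the exponentiated gradient algorithm of Kivinen and Warmuth (1997). Thresholding accumulated scores follows Xiao (2010), averaging follows Polyak and Juditsky (1992), and tests based on recursive residuals go back to Brown, Durbin and Evans (1975). Gupta et al. (2022) control many residual moments with an exponential potential and transfer the bound to the population. Kim et al. (2022) use such moment control for robust estimation. The predictors in those two papers are nonlinear, whereas a linear fit is essential here because projection errors are orthogonal only to linear functions. Deshpande, Javanmard and Mehrabi (2023) use predictable weights to debias the Lasso with dependent data, under $\ell_1$ conditions on the precision matrix.

Computationally, RTBS makes one pass through the data and uses $O(p)$ operations per observation.

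## 2. Precursor: Population Insignificance without Sparsity or Eigenvalue Conditions

### 2.1. Framework

The data are i.i.d. pairs $(a_i,w_i)\in\mathbb R^p\times\mathbb R^p$, $i=1,\dots,m$. Let $\Sigma=\mathrm E[w_iw_i']$ and $\|v\|_\Sigma^2=v'\Sigma v$. Define the population score
$$g(v)=\mathrm E[a_i]-\Sigma v .$$
The leading case is $a_i=w_iy_i$ for a response $y_i$, so that $g(v)=\mathrm E[w_i(y_i-w_i'v)]$. The goal is to make every component of $g$ small.

The procedure takes a baseline coefficient vector $b$, a multiplier $L$, and a number $\ell\ge\log(2p)$ that serves as a Bonferroni correction. Set
$$\eta=\sqrt{\ell/m}.$$
Covariate $j$ has a running test statistic $W_{ij}$. Its coefficient departs from the baseline only while that statistic is significant.

**Algorithm 1.** *Recursive Testing-Based Selection*

*Initialize* $W_0=0\in\mathbb R^p$.

*For* $1\le i\le m$:

- *Test.* Set $\hat S_i=\{j:|W_{i-1,j}|>L\sqrt\ell\}$.
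- *Set* $d_j=\sqrt\ell\,\big(W_{i-1,j}-L\sqrt\ell\,\mathrm{sign}(W_{i-1,j})\big)$ for $j\in\hat S_i$, and $d_j=0$ otherwise.
- *Set* $\displaystyle v_{ij}=b_j+\frac1{L\eta}\,\frac{\sinh d_j}{\sum_{k=1}^p\cosh d_k}$ for each $j$.
- *Update* $W_i=W_{i-1}+m^{-1/2}(a_i-w_iw_i'v_i)$.

*Set* $\bar v=m^{-1}\sum_{i=1}^mv_i$.

In the regression case, the update adds a multiple of $w_i$ times the recursive residual $y_i-w_i'v_i$.

### 2.2. Formal Analysis

Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential Orlicz norms, and let $\|f\|_{\mathrm P,q}=(\mathrm E|f|^q)^{1/q}$.

**Condition 1** (*Tails and Moments*). For a constant $K\ge1$:

1. $\|w_{ij}\|_{\psi_2}\le K$ and $\|a_{ij}\|_{\psi_1}\le K$ for all $j$.
2. $\|w_i'v\|_{\mathrm P,8}\le K\|v\|_\Sigma$ for all $v$.
3. $\mathrm E[a_i]=\Sigma v_0$ for some $v_0$ with $\|v_0\|_\Sigma\le K$.

In the regression case, $v_0$ is the projection coefficient and the third statement follows from $\mathrm E[y_i^2]\le K^2$. The matrix $\Sigma$ may be singular, and $v_0$ may be dense.

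**Theorem 1.** *Suppose Condition 1 holds and $b$ is nonrandom, with $\|b\|_\Sigma\le K$ and $\|b\|_1\le\eta^{-1/2}$. There are constants $L_0$ and $C$, depending only on $K$, such that if $L\ge L_0$ and $\eta\le L_0^{-2}$, then the following statements hold with probability at least $1-3pe^{-\ell}$.*

1. $\|g(\bar v)\|_\infty\le CL\eta$.
2. $(\bar v-b)'g(\bar v)\ge-C/L$, *and for every $v\in\mathbb R^p$,*
$$\|\bar v-v_0\|_\Sigma^2\le\|v-v_0\|_\Sigma^2+CL\eta\|v-b\|_1+C/L .$$
3. *If $\|g(b)\|_\infty\le L\eta/2$, then no test rejects and $\bar v=b$.*

The first statement says that all $p$ population normal equations are solved to the order of accuracy with which a Bonferroni test could check them. This holds even when $v_0$ cannot be estimated consistently in prediction norm. The second statement limits overfitting. The third says that an adequate baseline is left unchanged, which will make it unnecessary to know which regression is sparse.

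## 3. Inference from One Sparse Projection

### 3.1. Framework

The data $\mathscr D_n=\{(y_i,x_i,w_i)\}_{i=1}^n$ are i.i.d. from a distribution $\mathrm P=\mathrm P_n$, with $y_i,x_i\in\mathbb R$ and $w_i\in\mathbb R^p$. The controls may include a constant. Define the linear projections
$$
\begin{aligned}
y_i&=x_i\beta_0+w_i'\theta_0+\varepsilon_i, &&\mathrm E[x_i\varepsilon_i]=0,\quad \mathrm E[w_i\varepsilon_i]=0,\\
x_i&=w_i'\gamma_0+u_i, &&\mathrm E[w_iu_i]=0 .
\end{aligned}
$$
These equations are definitions and do not restrict any conditional mean. The target is $\beta_0$.

Choose $m\le n/4$, and set $\ell=\log(np)$ and $\eta=\sqrt{\ell/m}$. Let $\mathbb E_m$ denote the average over the first $m$ observations, and $\mathbb E_N$ the average over the last $N=n-2m$.

Two pilot estimators are allowed for a regression of $Y$ on $X$. *Simple Forward Selection with threshold $t$* repeatedly adds the covariate that most reduces the mean squared least squares residual, and stops when no reduction exceeds $t$. The *Lasso with penalty $\lambda$* minimizes half the mean squared residual plus $\lambda\|v\|_1$.

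**Algorithm 2.** *Inference with RTBS*

1. *Pilot.* On the first $m$ observations, regress $y$ on $(x,w)$ and $x$ on $w$. Use Simple Forward Selection with $t=L\eta^2$ or the Lasso with $\lambda=L^{1/2}\eta$. Replace a pilot by zero if its $\ell_1$ norm exceeds $\eta^{-1/2}$.
2. *Recursive selection.* On the next $m$ observations, run Algorithm 1 for each regression with its pilot as baseline. Call the outputs $(\bar\beta,\bar\theta)$ and $\bar\gamma$.
3. *Estimation.* With $z_i=x_i-w_i'\bar\gamma$, set
$$\hat\beta=\frac{\mathbb E_N[z_i(y_i-w_i'\bar\theta)]}{\mathbb E_N[z_ix_i]},\qquad 
\hat V=\frac{\mathbb E_N[z_i^2(y_i-x_i\hat\beta-w_i'\bar\theta)^2]}{\mathbb E_N[z_ix_i]^2}.$$

The last step is a just-identified instrumental variables regression with the usual heteroskedasticity-robust variance estimate.

### 3.2. Formal Analysis

All quantities except $K$ may depend on $n$.

**Condition 2** (*Regularity*). Each of $y_i,x_i,w_{i1},\dots,w_{ip}$ has $\psi_2$ norm at most $K$. Every linear combination $f$ of these variables satisfies $\|f\|_{\mathrm P,8}\le K\|f\|_{\mathrm P,2}$. The second moment matrix of $(x_i,w_i)$ has smallest eigenvalue at least $1/K$. Finally, $\mathrm{Var}(y_i\mid x_i,w_i)\ge1/K$ almost surely.

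**Condition 3** (*One Sparse Projection*). At least one of $\theta_0$ and $\gamma_0$ has at most $s$ non-zero components, where $s\ge1$ and
$$L^2s\log(np)\,\sqrt n/m\to0. \tag{3.1}$$

With $m=\lfloor n/4\rfloor$ and $L$ fixed, (3.1) is $s\log(np)=o(\sqrt n)$. The other coefficient vector is limited only by Condition 2. There is no bound on maximal eigenvalues.

**Theorem 2.** *There is a constant $L_0$, depending only on $K$, with the following property. If Conditions 2 and 3 hold and $L\ge L_0$, then Algorithm 2 satisfies*
$$\sqrt{N/\hat V}\,(\hat\beta-\beta_0)\ \to_d\ \mathrm N(0,1),$$
*and $\hat V$ and $\hat V^{-1}$ are $O_{\mathrm P}(1)$. With probability $1-o(1)$, no recursive test rejects in a regression that is sparse in the sense of Condition 3.*

The theorem holds along every sequence of distributions satisfying the conditions. The interval $\hat\beta\pm1.96(\hat V/N)^{1/2}$ therefore has asymptotic coverage 0.95 uniformly over the class. The last statement provides a check on the assumptions, since rejections in both regressions are evidence against them. Knowledge of $K$ can be avoided by letting $L$ diverge slowly.

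When the dense regression cannot be learned, its unexplained part affects the variance. When it can be learned, at any rate, the estimator behaves like least squares in a fixed dimension.

**Theorem 3.** *Suppose Conditions 2 and 3 hold, $L\to\infty$, and $m=o(n)$. Suppose also that for each of the two projections there is a coefficient vector $v$ with $L\eta\|v\|_1\to0$ whose fitted value differs from the projection by $o(1)$ in $\|\cdot\|_{\mathrm P,2}$. Then*
$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{u_i\varepsilon_i}{\mathrm E[u_i^2]}+o_{\mathrm P}(1).$$

For example, take $m=\lfloor n/L\rfloor$ with $L\to\infty$ arbitrarily slowly. If the two projections have sparsity levels $s\le s'$, in either order, then Theorem 3 applies when
$$L^3s\log(np)=o(\sqrt n)\qquad\text{and}\qquad L^3s'\log(np)=o(n).$$
The usual cross-fitting bound requires $ss'\log^2p=o(n)$.

The sparsity order in Theorem 2 is sharp by a known argument (Ren et al., 2015; Cai and Guo, 2017). Suppose $p\ge n^{1+c}$ for some $c>0$, $\log p=o(\sqrt n)$, and $s\log p/\sqrt n\to\infty$. Then no estimator is uniformly root-$n$ consistent, even over Gaussian distributions that satisfy Condition 2 with an absolute constant $K$ and have both projections $s$-sparse. Appendix A.6 recalls the proof.

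## 4. Examples and Extensions

### 4.1. A Design on Which Standard Procedures Fail

This section shows that the recursive step cannot simply be omitted. Let $s=\lfloor n^{0.4}\rfloor$, $k=\lfloor n^{0.9}\rfloor$ and $p=s+k$. Draw independently a fair coin $\xi_i\in\{0,1\}$, vectors $\rho_{1i}\sim\mathrm N(0,I_s)$ and $\rho_{2i}\sim\mathrm N(0,I_k)$, and scalars $\varepsilon_i,\nu_i\sim\mathrm N(0,1)$. Put $\zeta_i=2\xi_i-1$ and $\iota=s^{-1/2}\mathbf 1_s$, and define
$$
\begin{gathered}
w_i=(\rho_{1i},\ \xi_i\rho_{2i}),\qquad u_i=\zeta_i(\rho_{1i}'\iota+\varepsilon_i)+\nu_i,\\
\gamma_0=(\iota,\ k^{-1/2}\mathbf 1_k),\qquad \theta_0=(n^{-1/2}\mathbf 1_s,\ 0),\qquad\beta_0=0 .
\end{gathered}
$$
Generate $x_i$ and $y_i$ from the equations of Section 3.1. The design has two groups with different slopes, and most controls vary in only one group.

**Theorem 4.** *This design satisfies Condition 2, and it satisfies Condition 3 with $m=\lfloor n/4\rfloor$ and $L$ fixed. Let $C\sqrt{\log n/n}\le\lambda\le\log n/\sqrt n$, where $C$ is a sufficiently large absolute constant. Obtain $\hat\gamma$ and $\hat\theta$ by regressing $x$ on $w$ and $y$ on $w$ with $n$ observations, both by Simple Forward Selection with threshold $\lambda^2$ or both by the Lasso with penalty $\lambda$. Let*
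$$\tilde\beta=\frac{\sum_i(x_i-w_i'\hat\gamma)(y_i-w_i'\hat\theta)}{\sum_i(x_i-w_i'\hat\gamma)x_i},$$
*where the sums run either over the same observations or over $n$ new ones. In all four cases, $\sqrt n\,|\tilde\beta-\beta_0|\to\infty$ in probability.*

With probability $1-o(1)$, the in-sample forward selection version equals the post-double selection estimator in this design. Its bias is a many-covariates bias of the kind studied by Cattaneo, Jansson and Ma (2019). Sample splitting fails because a residual that is orthogonal to the controls in the sample need not be nearly orthogonal to them in the population.

### 4.2. Smooth M-Estimation

General debiasing results for nonlinear models assume that the inverse Hessian is sparse (van de Geer et al., 2014; Ning and Liu, 2017). Theorem 1 removes this assumption for smooth single-index losses, including misspecified logistic regression.

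Let $(y_i,w_i)$ be i.i.d., and let $M(y,t)$ be a loss with derivatives $\dot M$ and $\ddot M$ in $t$. Suppose $\theta_0$ satisfies $\mathrm E[w_i\varepsilon_i]=0$, where $\varepsilon_i=\dot M(y_i,w_i'\theta_0)$. Let $H=\mathrm E[\ddot M(y_i,w_i'\theta_0)w_iw_i']$. The target is $c'\theta_0$ for a given vector $c$.

**Condition 4** (*Regularity for M-Estimation*).

1. The covariates satisfy the tail and moment bounds of Condition 1.
2. $0\le\ddot M\le K$, and $\ddot M$ is $K$-Lipschitz in $t$.
3. $\mathrm E[\varepsilon_i^8]\le K$, $\mathrm E[\varepsilon_i^2w_iw_i']\succeq\Sigma/K$, and $H\succeq\Sigma/K\succ0$.
4. $c'H^{-1}c\le K$ and $\|c\|_\infty\ge1/K$.
5. A pilot $\hat\theta$ computed from the first $m$ observations satisfies $\|\hat\theta-\theta_0\|_1=O_{\mathrm P}(s\eta)$ and $\|\hat\theta-\theta_0\|_\Sigma^2=O_{\mathrm P}(s\eta^2)$.

The last statement asks for the usual rates of $\ell_1$-penalized estimation of an $s$-sparse vector. On the next $m$ observations, run Algorithm 1 with $b=0$, $a_i=c$, and covariates $\ddot M(y_i,w_i'\hat\theta)^{1/2}w_i$. With output $\bar v$, define $f_i=\dot M(y_i,w_i'\hat\theta)\,w_i'\bar v$. Let $\hat V$ be the sample variance of $f_i$ over the last $N$ observations.

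**Theorem 5.** *Suppose Condition 4 and (3.1) hold, and $L$ exceeds a constant depending only on $K$. Then*
$$\sqrt{N/\hat V}\,\big(c'\hat\theta-\mathbb E_N[f_i]-c'\theta_0\big)\to_d\mathrm N(0,1),$$
*and $\hat V$ and $\hat V^{-1}$ are $O_{\mathrm P}(1)$.*

### 4.3. Predetermined Regressors

A sparse autoregression need not have a sparse projection of one lagged variable on the others. This case is covered by spacing out the training observations. Return to the notation of Section 3, and suppose the data are strictly stationary with absolute regularity (beta-mixing) coefficients $\mu(k)$. Choose $k$ and $m$ with $(2m+1)k\le n/2$. Use observations $k,2k,\dots,2mk$ in the first two steps of Algorithm 2, and the $N$ observations after time $(2m+1)k$ in the third.

**Theorem 6.** *Suppose the marginal distribution satisfies Condition 2, $\theta_0$ has at most $s$ non-zero components, (3.1) holds, $L\ge L_0$, and $n\mu(k)\to0$. Suppose also that $\varepsilon_i$ has mean zero given $x_i$, $w_i$ and all earlier observations. Then the conclusions of Theorem 2 hold.*

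If $\mu(k)\le pe^{-ck}$ for some $c>0$, then $k$ can be taken of order $\log(np)$. With $L$ fixed and $m$ of order $n/k$, the requirement becomes $s\log^2(np)=o(\sqrt n)$.

## 5. Conclusion

Under Condition 2, one sparse projection is enough for root-$n$ inference, at the sparsity order that is already required in Gaussian linear models with $p\ge n^{1+c}$. The reason is that recursive tests enforce the population normal equations of a dense regression to accuracy $\sqrt{\log(np)/n}$. The method uses sample splitting, and no bound is claimed on the number of covariates that enter a dense regression. The constant $L_0$ has not been optimized, and finite sample tuning is not studied here.

## Appendix A: Proofs

Constants $C,C_0,C_1$ depend only on $K$, and $C$ may change from line to line. Expectations of functions of a new observation hold the estimated coefficients fixed.

### A.1. Proof of Theorem 1

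**Lemma 1.** *Suppose Condition 1 holds and $\eta(1+\|v\|_1)\le1/(2K^2)$. Let $h=\eta(a_{ij}-w_{ij}w_i'v)$. Then*
$$\tfrac12\mathrm E[h^2e^{|h|}]\le C_0\eta^2(1+\|v\|_\Sigma^2),\qquad \mathrm E\,e^{\pm(h-\mathrm Eh)}\le\exp\{C_0\eta^2(1+\|v\|_\Sigma^2)\}.$$

*Proof.* Since $\|h\|_{\psi_1}\le\eta K^2(1+\|v\|_1)\le1/2$, it holds that $\mathrm Ee^{2|h|}\le2$. By Hölder's inequality,
$$\|h\|_{\mathrm P,4}\le\eta\big(\|a_{ij}\|_{\mathrm P,4}+\|w_{ij}\|_{\mathrm P,8}\|w_i'v\|_{\mathrm P,8}\big)\le C\eta(1+\|v\|_\Sigma).$$
Cauchy–Schwarz gives the first bound. The second follows from $e^{\pm h}\le1\pm h+h^2e^{|h|}/2$. ∎

Define
$$\Delta_i=v_i-b,\qquad q_i=\|\Delta_i\|_\Sigma^2,\qquad A_i=\Delta_i'g(v_i),$$
and let $\bar q$ and $\bar A$ be the averages over $i\le m$. Since $g(v_i)=\Sigma(v_0-b-\Delta_i)$ and $\|v_0-b\|_\Sigma\le2K$,
$$A_i\le2K\sqrt{q_i}-q_i\le2K^2-q_i/2. \tag{A.1}$$

Let $U_i=\sqrt\ell\,W_i$. Its increments are $h_i=\eta(a_i-w_iw_i'v_i)$. Write $\mathrm E_{i-1}$ for expectation given the first $i-1$ observations. These determine $v_i$, so $\mathrm E_{i-1}h_i=\eta g(v_i)$.

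Because $|\sinh|\le\cosh$, it holds that $\|\Delta_i\|_1\le1/(L\eta)$. Hence $\eta(1+\|v_i\|_1)\le3/L_0$, and Lemma 1 applies conditionally once $L_0\ge6K^2$. Choose $C_1$ so that $C_0(1+\|v_i\|_\Sigma^2)\le C_1(1+q_i)$, and take $L_0\ge4(1+C_1)$ as well.

*Step 1: a potential for the test statistics.* Let $\phi(x)=\cosh((|x|-L\ell)_+)$ and $\Psi_i=\sum_j\phi(U_{ij})$. The derivative $\phi'$ is locally Lipschitz, $0\le\phi''\le\phi$ almost everywhere, and $\phi(x+h)\le\phi(x)e^{|h|}$. Therefore
$$\phi(x+h)\le\phi(x)+\phi'(x)h+\tfrac12\phi(x)h^2e^{|h|}.$$
By the definition of the algorithm, $\phi'(U_{i-1,j})=L\eta\,\Delta_{ij}\Psi_{i-1}$. Summing over $j$ and using Lemma 1 gives
$$\mathrm E_{i-1}\Psi_i\le\Psi_{i-1}\exp\big\{\eta^2[LA_i+C_1(1+q_i)]\big\}.$$
Thus $\Psi_i\exp\{-\eta^2\sum_{k\le i}[LA_k+C_1(1+q_k)]\}$ is a nonnegative supermartingale starting at $p$. Recall that $m\eta^2=\ell$ and $\Psi_m\ge1$. By Markov's inequality, with probability at least $1-pe^{-\ell}$,
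$$0\le\log\Psi_m\le\ell\,[1+L\bar A+C_1(1+\bar q)]. \tag{A.2}$$

*Step 2: accuracy of the test statistics.* For each $j$ and each sign, Lemma 1 shows that
$$\exp\Big\{\pm\Big(U_{ij}-\eta\sum_{k\le i}g_j(v_k)\Big)-C_1\eta^2\sum_{k\le i}(1+q_k)\Big\}$$
is a nonnegative supermartingale starting at one. By the maximal inequality and a union bound, with probability at least $1-2pe^{-\ell}$,
$$\Big\|U_i-\eta\sum_{k\le i}g(v_k)\Big\|_\infty\le\ell+C_1\eta^2\sum_{k\le i}(1+q_k)\quad\text{for all }i\le m. \tag{A.3}$$
The rest of the proof takes place on the events (A.2) and (A.3).

*Step 3: the first statement.* Substituting (A.1) in (A.2) and using $L\ge4(1+C_1)$ gives
$$0\le\log\Psi_m\le L\ell\,(1/4+2K^2-\bar q/4).$$
Hence $\bar q\le9K^2$ and $\log\Psi_m\le3K^2L\ell$. Since $\cosh x\ge e^x/2$, it follows that $\|U_m\|_\infty\le CL\ell$. The map $g$ is affine, so $\sum_{k\le m}g(v_k)=mg(\bar v)$. Then (A.3) gives $\eta m\|g(\bar v)\|_\infty\le CL\ell$, which is the first statement.

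*Step 4: the second statement.* By (A.2) and the bound on $\bar q$, it holds that $\bar A\ge-C/L$. The map $v\mapsto(v-b)'g(v)$ is concave, so $(\bar v-b)'g(\bar v)\ge\bar A\ge-C/L$. Expanding $\|v-v_0\|_\Sigma^2$ around $\bar v$ gives
$$\|\bar v-v_0\|_\Sigma^2\le\|v-v_0\|_\Sigma^2+2(v-b)'g(\bar v)-2(\bar v-b)'g(\bar v).$$
The stated inequality now follows from the first statement.

*Step 5: the third statement.* Note that $v_1=b$. If $v_k=b$ for all $k\le i$, then (A.3) gives
$$\|U_i\|_\infty\le L\ell/2+(1+C_1)\ell\le L\ell .$$
No test rejects at the next step, and $v_{i+1}=b$. Induction completes the proof. ∎

### A.2. Proof of Theorems 2 and 3

Condition (3.1) implies
$$L^2s\eta\to0\qquad\text{and}\qquad L^2s\eta^2=o(n^{-1/2}). \tag{A.4}$$

In the next lemma, $Y$ and $X$ are the response and regressors of either regression, $\Sigma=\mathrm E[XX']$, and $v_0$ is the projection coefficient. Condition 1 holds for $(XY,X)$ with a constant depending only on $K$.

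**Lemma 2.** *If $L$ exceeds a constant depending only on $K$, then with probability $1-o(1)$ both pilots satisfy $\|b\|_\Sigma\le C$. On the same event, the pilot of a sparse regression satisfies*
$$\|b-v_0\|_1\le CsL^{1/2}\eta,\qquad\|g(b)\|_\infty\le CL^{1/2}\eta .$$

*Proof.* By Bernstein's inequality, with probability $1-o(1)$ every sample second moment of $(y,x,w)$ in the pilot sample is within $C\eta$ of its expectation. Either pilot fits at least as well as zero, so $\mathbb E_m[(X'b)^2]\le4\mathbb E_m[Y^2]$. Therefore
$$\|b\|_\Sigma^2\le4\mathbb E_m[Y^2]+C\eta\|b\|_1^2\le C.$$

In a sparse regression, $v_0$ has at most $2s$ non-zero components. The eigenvalue bound gives $\|v_0\|_1\le C\sqrt s$. Lemma 1 at $v_0$ and a union bound give $\|\mathbb E_m[X(Y-X'v_0)]\|_\infty\le C\eta$ with probability $1-o(1)$.

Let $b$ now denote the pilot before its possible replacement by zero, and let $\delta=b-v_0$. Both methods satisfy
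$$\|\mathbb E_m[X(Y-X'b)]\|_\infty\le CL^{1/2}\eta,\qquad\|\delta\|_1^2\le Cs\|\delta\|_2^2. \tag{A.5}$$
For the Lasso, these follow from the first-order condition and the usual cone inequality, since the penalty is at least twice the maximal score (Bickel, Ritov and Tsybakov, 2009).

For forward selection, the first bound follows from the stopping rule. The second follows from Theorem 1 of Kozbur (2020), which states the following. Normalize the covariates in sample, let $v_0$ have $s_0$ non-zero components, and let $\varphi(r)$ be the minimal $r$-sparse eigenvalue of the sample Gram matrix. If at least $r$ covariates outside the support of $v_0$ are selected and
$$t^{1/2}\ge2\varphi(r+s_0)^{-1}\|\mathbb E_m[X(Y-X'v_0)]\|_\infty,$$
then $r\le80\varphi(r+s_0)^{-4}s_0$. Normalization does not change the selected set. Since $s\eta\to0$, sparse eigenvalues of any order $O(s)$ are eventually at least $1/C$. Thus at most $Cs$ covariates are selected, which gives (A.5).

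It follows that $\|\Sigma\delta\|_\infty\le CL^{1/2}\eta+C\eta\|\delta\|_1$. Moreover,
$$\|\delta\|_1^2\le Cs\,\delta'\Sigma\delta\le Cs\|\delta\|_1\|\Sigma\delta\|_\infty .$$
Since $s\eta\to0$ and $g(b)=-\Sigma\delta$, both claimed bounds follow. Finally, $\|b\|_1\le C\sqrt s+o(1)=o(\eta^{-1/2})$, so this pilot is not replaced. ∎

From here on, $\Sigma=\mathrm E[ww']$. For a new observation, let
$$z=x-w'\bar\gamma,\qquad e=y-x\beta_0-w'\bar\theta,\qquad r=y-x\bar\beta-w'\bar\theta .$$

**Lemma 3.** *If $L\ge L_0$, then with probability $1-o(1)$ no recursive test rejects in a sparse regression, and*
$$\mathrm E[z^2]+\mathrm E[e^2]\le C,\quad\mathrm E[zx]\ge\frac1{2K},\quad\mathrm{Var}(ze)\ge\frac1{K^2},\quad|\mathrm E[ze]|\le CL^{3/2}s\eta^2 .$$

*Proof.* Apply Theorem 1 to both regressions conditionally on the pilot sample. Take $L_0$ large enough that the last bound of Lemma 2 is at most $L\eta/2$. A sparse regression then has no rejections and returns its pilot. In addition,
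$$\|\mathrm E[wz]\|_\infty+\|\mathrm E[wr]\|_\infty+|\mathrm E[xr]|\le CL\eta. \tag{A.6}$$

The second statement of Theorem 1 with $v=b$ bounds $\mathrm E[z^2]$ and $\mathrm E[r^2]$. The eigenvalue condition then bounds $|\bar\beta-\beta_0|$. Since $e=r+(\bar\beta-\beta_0)x$, the first claim follows.

Note that $\mathrm E[z^2]\ge\mathrm E[u^2]\ge1/K$. With $b$ the treatment pilot,
$$\mathrm E[zx]=\mathrm E[z^2]+(\bar\gamma-b)'\mathrm E[wz]+b'\mathrm E[wz]\ge\frac1K-\frac CL-CL\eta^{1/2}.$$
This gives the second claim for large $L_0$, by (A.4). The third follows from $\mathrm{Var}(ze)\ge\mathrm E[z^2\,\mathrm{Var}(y\mid x,w)]$.

For the fourth claim, orthogonality of the projection errors gives
$$\mathrm E[ze]=(\gamma_0-\bar\gamma)'\Sigma(\theta_0-\bar\theta).$$
If $\theta_0$ is sparse, its absolute value is at most $\|\mathrm E[wz]\|_\infty\|\theta_0-\bar\theta\|_1\le CL^{3/2}s\eta^2$.

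If $\gamma_0$ is sparse, let $\delta=\gamma_0-\bar\gamma$. Then
$$\mathrm E[ze]=\delta'\mathrm E[we]=\delta'\mathrm E[wr]+(\bar\beta-\beta_0)\,\delta'\mathrm E[wx].$$
The first term is at most $CL^{3/2}s\eta^2$ in absolute value. For the second, use
$$(\beta_0-\bar\beta)\mathrm E[u^2]=\mathrm E[ur]=\mathrm E[xr]-\gamma_0'\mathrm E[wr].$$
By (A.6) and $\|\gamma_0\|_1\le C\sqrt s$, this gives $|\bar\beta-\beta_0|\le CL\sqrt s\,\eta$. By Lemma 2,
$$|\delta'\mathrm E[wx]|\le C\|\delta\|_\Sigma\le C(\|\delta\|_1\|\Sigma\delta\|_\infty)^{1/2}\le C\sqrt{Ls}\,\eta .$$
Multiplying the two bounds completes the proof. ∎

*Proof of Theorem 2.* Condition on the first $2m$ observations, on the event of Lemma 3. The estimator satisfies
$$\hat\beta-\beta_0=\mathbb E_N[z_ie_i]/\mathbb E_N[z_ix_i].$$
The variables $z_ie_i$ are i.i.d. Their mean is $o(n^{-1/2})$ by (A.4), their variance is bounded below, and their fourth moment is bounded by Condition 2. The Berry–Esseen theorem gives
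$$\sqrt N\,\mathbb E_N[z_ie_i]/\mathrm{Var}(ze)^{1/2}\to_d\mathrm N(0,1).$$
By Chebyshev's inequality, the averages of $z_ix_i$, $z_i^2e_i^2$ and $z_i^2x_i^2$ are within $o_{\mathrm P}(1)$ of their expectations. In particular, $\hat\beta-\beta_0=O_{\mathrm P}(n^{-1/2})$. The residual used in $\hat V$ is $e_i-(\hat\beta-\beta_0)x_i$, so
$$\hat V=\mathrm{Var}(ze)/\mathrm E[zx]^2+o_{\mathrm P}(1).$$
Slutsky's lemma completes the proof. ∎

*Proof of Theorem 3.* In each regression, $L\eta\|v-b\|_1\le L\eta\|v\|_1+L\eta^{1/2}\to0$. The second statement of Theorem 1 therefore shows that both fits are consistent in prediction norm. Hence $\bar\beta-\beta_0$, $\|z-u\|_{\mathrm P,2}$ and $\|e-\varepsilon\|_{\mathrm P,2}$ are $o_{\mathrm P}(1)$.

Condition 2 then gives $\|ze-u\varepsilon\|_{\mathrm P,2}=o_{\mathrm P}(1)$. Since $\mathrm E[u\varepsilon]=0$ and $\mathrm E[ze]=o_{\mathrm P}(n^{-1/2})$, it follows that $\sqrt N\,\mathbb E_N[z_ie_i-u_i\varepsilon_i]=o_{\mathrm P}(1)$. Also, $\mathbb E_N[z_ix_i]=\mathrm E[u^2]+o_{\mathrm P}(1)$. Finally, $N/n\to1$ and $\sum_{i\le2m}u_i\varepsilon_i=o_{\mathrm P}(\sqrt n)$. ∎

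### A.3. Proof of Theorem 4

The orthogonality relations hold because $\mathrm E\zeta_i=0$. Given $\xi_i$, every linear combination of the variables is centered Gaussian, with variance at most twice its unconditional variance. Moreover, $\Sigma=\mathrm{diag}(I_s,I_k/2)$, $\|\gamma_0\|_2^2=2$, $\mathrm E[u^2]=3$ and $\mathrm{Var}(y\mid x,w)=1/2$. These facts verify Condition 2, and Condition 3 is immediate.

*The fitted coefficients.* Let $\mathbb E_n$ be the average over the $n$ training observations. Since $\|\mathbb E_n[w_iy_i]\|_\infty\le C\sqrt{\log n/n}$ with probability $1-o(1)$, both methods return $\hat\theta=0$.

Let $G=\mathbb E_n[w_iw_i']$. Since the rows are sub-Gaussian and $p=o(n)$, the eigenvalues of $G$ lie in $[1/4,2]$ with probability $1-o(1)$. For $\kappa\in\{0,\lambda\}$, let
$$D=G^{-1}(\mathbb E_n[w_iu_i]-\kappa\mathbf 1_p).$$
Then $\|D\|_2=O_{\mathrm P}(n^{-0.05}\log n)$. The law of each of the two blocks of $D$ is invariant under rotations that fix the vector of ones. A block of dimension $d$ therefore has supremum norm $O_{\mathrm P}(\|D\|_2\sqrt{\log n/d})$. Consequently, $\max_j|D_j|/\gamma_{0j}=o_{\mathrm P}(1)$.

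For $\kappa=\lambda$, the vector $\gamma_0+D$ is positive and satisfies the first-order conditions, so it is the Lasso solution. For $\kappa=0$, it is the least squares coefficient. Given any proper subset of the controls, the sample covariances of the residual with the omitted controls equal a Schur complement of $G$ times the omitted least squares coefficients. At least one such covariance therefore exceeds $k^{-1/2}/8$ in absolute value. Since $\lambda\sqrt k\to0$, forward selection includes every control. Thus $\hat\gamma=\gamma_0+D$ in both cases.

*The same observations.* Let $X$ be the matrix of controls, $Q$ its annihilator, and $Z=\mathrm{diag}(\zeta_i)$. The treatment residual vector is $z=Qu+\kappa XG^{-1}\mathbf 1_p$, and
$$z'X\theta_0=\kappa s\sqrt n=o(\sqrt n).$$
Given $X$, the variable $z'\varepsilon$ has mean $\mathrm{tr}(QZ)$ and variance $O_{\mathrm P}(n+\lambda^2np)=O_{\mathrm P}(n)$. The last $k$ columns of $X$ are supported on observations with $\zeta_i=1$, so
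$$\mathrm{tr}(QZ)=\sum_i\zeta_i-k+O(s).$$
The numerator of $\tilde\beta$ is therefore $-k+O_{\mathrm P}(\sqrt n)$.

*New observations.* Given the training data, each term in the numerator has bounded variance and mean $-\sqrt{s/n}\,\iota'D_1$, where $D_1$ is the first block of $D$.

Let $X_1$ hold the first $s$ columns of $X$, and let $Q_2$ annihilate the other columns. For $\kappa=0$, it holds that $D_1=(X_1'Q_2X_1)^{-1}X_1'Q_2u$. The Gaussian matrix $X_1$ is independent of $(Q_2,Z,\varepsilon,\nu)$. Hence, in operator norm and Euclidean norm respectively,
$$X_1'Q_2X_1=n(I_s+o_{\mathrm P}(1)),\qquad X_1'Q_2u=\mathrm{tr}(Q_2Z)\,\iota+O_{\mathrm P}(\sqrt{ns}).$$
Since $\mathrm{tr}(Q_2Z)=-k+O_{\mathrm P}(\sqrt n)$, this gives $\iota'D_1=-(k/n)(1+o_{\mathrm P}(1))$.

For $\kappa=\lambda$, there is the additional term $-\lambda(\iota',0)G^{-1}\mathbf 1_p$. The first block of $\mathbf 1_p$ contributes $O_{\mathrm P}(\lambda\sqrt s)$. The second contributes $O_{\mathrm P}(\lambda)$, because the second block of $G^{-1}(\iota',0)'$ is spherically symmetric with bounded norm. Both contributions are $o_{\mathrm P}(k/n)$. The numerator is therefore $k\sqrt{s/n}\,(1+o_{\mathrm P}(1))$, which is of order $n^{0.6}$.

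In every case the denominator is $O_{\mathrm P}(n)$, and the result follows. ∎

### A.4. Proof of Theorem 5

Let $\delta=\hat\theta-\theta_0$ and $\tilde H=\mathrm E[\ddot M(y,w'\hat\theta)ww']$. For every $v$,
$$|v'(\tilde H-H)v|\le K\,\mathrm E[|w'\delta|(w'v)^2]\le C\|\delta\|_\Sigma\|v\|_\Sigma^2 .$$
Thus $\tilde H\succeq H/2$ with probability $1-o(1)$. Also, $c_j^2\le H_{jj}\,c'H^{-1}c\le C$. Conditionally on the pilot, the weighted data therefore satisfy Condition 1 with $v_0=\tilde H^{-1}c$ and a constant depending only on $K$. Theorem 1 gives
$$\|c-\tilde H\bar v\|_\infty\le CL\eta,\qquad\|\bar v\|_\Sigma\le C.$$
Since $1/K-CL\eta\le\|\tilde H\bar v\|_\infty\le C\|\bar v\|_\Sigma$, the norm $\|\bar v\|_\Sigma$ is also bounded below.

By Taylor's theorem,
$$\dot M(y,w'\hat\theta)=\varepsilon+\ddot M(y,w'\hat\theta)\,w'\delta+R,\qquad|R|\le K(w'\delta)^2/2 .$$
The conditional bias is therefore
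$$c'\delta-\mathrm E[f]=\delta'(c-\tilde H\bar v)-\mathrm E[R\,w'\bar v]=O_{\mathrm P}(Ls\eta^2)=o_{\mathrm P}(n^{-1/2}).$$
Moreover, $\|f-\varepsilon w'\bar v\|_{\mathrm P,4}\le C\|\delta\|_\Sigma=o_{\mathrm P}(1)$. By Condition 4, $f$ has bounded fourth moment and variance bounded below. The Berry–Esseen theorem and Chebyshev's inequality, applied conditionally on the first $2m$ observations, give the result. ∎

### A.5. Proof of Theorem 6

The joint law of the $2m$ training observations and the final block is within total variation distance $2m\mu(k)=o(1)$ of the product of their laws. It suffices to work under the product law, where Lemmas 2 and 3 hold. Condition on the training observations.

Divide the final block into $k$ subsequences with spacing $k$. By the coupling lemma of Berbee (1979), a subsequence of length $J$ equals an i.i.d. sequence except with probability $J\mu(k)$. The total exceptional probability is $o(1)$. Minkowski's inequality then gives, for any function $f$ of one observation,
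$$\mathbb E_N[f]-\mathrm E[f]=O_{\mathrm P}\big(\sqrt{k/n}\,\|f\|_{\mathrm P,2}\big). \tag{A.7}$$
Here $k\le n/m=o(\sqrt n)$ by (3.1).

Write $ze=z\varepsilon+zw'(\theta_0-\bar\theta)$. The second term has mean $o(n^{-1/2})$ by Lemma 3. Its $\|\cdot\|_{\mathrm P,2}$ norm is at most $C\sqrt{Ls}\,\eta$ by Lemma 2 and Condition 2. Since $kLs\eta^2\to0$, its sample average is $o_{\mathrm P}(n^{-1/2})$ by (A.7).

The variables $z_i\varepsilon_i$ are martingale differences with bounded fourth moments and variance at least $K^{-2}$. By (A.7), $\mathbb E_N[z_i^2\varepsilon_i^2]/\mathrm E[z^2\varepsilon^2]\to1$ in probability. The martingale central limit theorem (McLeish, 1974) therefore applies. The rest of the proof of Theorem 2 goes through with (A.7) in place of Chebyshev's inequality. ∎

### A.6. The Known Lower Bound

Replacing $s$ by $\min(s,\lfloor\sqrt n\rfloor)$ preserves $s\log p/\sqrt n\to\infty$. Let $J=\lfloor p/s\rfloor$ and $\kappa^2=\log(1+J/s)/(4n)$. Then $r^2=s\kappa^2$ is of order $s\log p/n$, so $r\to0$ and $\sqrt n\,r^2\to\infty$.

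Under the null, $(y,x,w)$ is standard normal and $\beta_0=0$. Under the alternative indexed by $\delta$, the only change is that $\mathrm E[wy]=\mathrm E[wx]=\delta$. Draw $\delta$ by placing the value $\kappa$ at one uniformly chosen position in each of $s$ disjoint blocks of size $J$. Both projections are then $s$-sparse, and $\beta_0=-r^2/(1-r^2)$.

Under the null, the product of the likelihood ratios for $\delta$ and $\tilde\delta$ has expectation
$$(1-2\delta'\tilde\delta)^{-n}\le\exp(4n\,\delta'\tilde\delta).$$
For independent draws, $\delta'\tilde\delta/\kappa^2$ is binomial with parameters $s$ and $1/J$. The mixture likelihood ratio therefore has second moment at most $(1+1/s)^s<3$, so the mixture is contiguous to the null. An estimator that is $O_{\mathrm P}(n^{-1/2})$ under the null is then $o_{\mathrm P}(r^2)$ under the mixture, where $|\beta_0|\ge r^2$. It cannot be uniformly root-$n$ consistent. ∎
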